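\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\mathscr F}}
\def\cP{{\mathscr P}}
\def\W{{\mathcal W}}
\def\D{{\mathfrak D}}
\def\A{{\mathcal A}}
\def\K{{\mathcal K}}
\def\de{{\rm d}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\title[Backward--forward systems on arbitrary horizons]
{Backward--forward interacting systems on arbitrary horizons: uniform approximation of terminal data and a criterion for conditional chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
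\keywords{Forward--backward stochastic differential equations, interacting agents, common noise, conditional propagation of chaos.}
\subjclass[2020]{60H10, 60K35, 49N80}

\begin{document}

\begin{abstract}
We consider agents with a backward stochastic state and a forward probability-valued strategy, driven by a common Brownian motion. Under Lipschitz, mass-conservation and positivity assumptions, well-posedness and conditional propagation of chaos are known for short horizons. We keep these assumptions and let the horizon be arbitrary. For finitely many agents or types, we construct strong solutions that attain the prescribed terminal value exactly outside an event of probability $\eps$ and miss it by at most $\eps$ on that event. One cannot take $\eps=0$. For general marks the approximation holds in mean square. We deduce that conditional propagation of chaos, in a form that allows vanishing terminal errors, is equivalent to an a priori stability property of the mean-field system. For finite strategy sets and general marks, we obtain solutions whose squared terminal error, and whose squared distance from a conditionally i.i.d.\ family, are of order $N^{-1}$. Finally, we give a system that is uniquely solvable for every terminal datum and population size, and in the mean-field limit, but for which conditional propagation of chaos fails.
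\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In the model introduced by Melchor Hernandez \cite{MH}, each of $N$ agents carries a state $Y^i\in\R^d$ and a probability measure $\mu^i$ on a compact metric space $U$ of strategies. The state is prescribed at time $T$ and the strategy at time zero:
\begin{equation}\label{intro-system}
\begin{cases}
\de Y_t^i=-H\bigl(Z_t^i,(Y_t^i,\mu_t^i),\nu_t^N\bigr)\,\de t+Z_t^i\,\de B_t,& Y_T^i=\xi^i,\\
\de\mu_t^i=F\bigl(Z_t^i,(Y_t^i,\mu_t^i),\nu_t^N\bigr)\,\de t,&\mu_0^i=\overline\mu_0^i.
\end{cases}
\end{equation}
Here $\nu^N_t$ is the empirical law of the pairs $(Y^i_t,\mu^i_t)$, and all agents share the Brownian motion $B$. For small $T$, well-posedness and conditional propagation of chaos are proved in \cite{MH}. The squared error is of order $N^{-1}$ when the agents' characteristics, called marks, take finitely many values. Longer horizons and rates for general marks are left open there.

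Coupled forward--backward equations with Lipschitz coefficients are in general solvable only in short time \cite{Antonelli}. Global results use a nondegenerate forward noise \cite{Delarue}, monotonicity \cite{PengWu}, or bounds on a Riccati equation \cite{MWZZ}. The hypotheses of \cite{MH} provide none of these. Compactness methods produce weak solutions, which may need randomness beyond $B$ \cite{CDL,LackerLimit}, and they do not handle a nonlinear dependence on $Z$ directly.

The closest work to ours is that of Ma and Yong \cite{MaYong}. They run both equations forward, treat $(Y_0,Z)$ as a control, and call the system approximately solvable if the expected terminal error can be made arbitrarily small. They establish this property for a particular class of equations. An expected error says little about individual outcomes. Our main result controls the error on almost every outcome, and makes it vanish on most of them.

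\begin{thm*}[Informal statement of Theorem~\ref{thm:main}]
Under the assumptions of \cite{MH}, for every $T$, $N$ and $\eps\in(0,1)$, the differential equations in \eqref{intro-system} have a strong solution with the prescribed initial strategies and
\[
\max_i|Y_T^i-\xi^i|\le\eps\one_A\quad\text{almost surely},\qquad \P(A)=\eps .
\]
The same holds for the mean-field system with finitely many types. For general marks the terminal error can be made small in mean square.
\end{thm*}

The proof also covers classical forward--backward equations with Lipschitz coefficients, bounded forward drift and additive, possibly degenerate, noise. Some error must be allowed, as Proposition~\ref{prop:none} shows.

Since solvable data are dense, an a priori estimate is enough to produce a solution. This leads to an exact description of when the limit theorem of \cite{MH} persists.

\begin{thm*}[Informal statement of Theorem~\ref{thm:criterion}]
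For any horizon and any mark distribution, the following are equivalent. (a) Mean-field solutions whose terminal values are close to the given one are close to each other. (b) The mean-field system is solvable, and every sequence of $N$-agent solutions with asymptotically correct terminal values converges to conditionally independent copies of its solution.
\end{thm*}

Property (a) is a qualitative version of the a posteriori bounds used for the deep BSDE method \cite{HanLong,BenderFlierl}. The next result does not need it.

\begin{thm*}[Informal statement of Theorem~\ref{thm:rate}]
Let $U$ be finite. For any horizon and any mark distribution, there is an $N$-agent solution whose squared terminal error, and whose squared distance from a conditionally i.i.d.\ family, are $O(N^{-1})$. The law of this family depends on $N$. For short horizons the solution with exact terminal data has this property.
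\end{thm*}

One might expect unique solvability at both levels to imply conditional propagation of chaos. It does not.

\begin{thm*}[Informal statement of Theorem~\ref{thm:failure}]
There is a system with scalar states, three strategies and a fixed initial strategy whose $N$-agent and mean-field versions are uniquely solvable for all terminal data. For $\xi^i=\pm B_1$ with independent fair signs, the agents do not converge to the mean-field solution. Their limit contains a common fair coin that is independent of $B$.
\end{thm*}

The proof of the main result has three stages. We first replace the strategy dynamics by a finite-state chain, in the spirit of \cite{KushnerDupuis}, and draw its transitions from $B$ during very short time windows. Public lotteries, and their replacement by atomless moves of nature, play a similar role in dynamic games \cite{HRR,HeSun}. This stage gives a small mean-square error, but no useful bound on rare events. In the second stage we follow a guide that returns to the nodal sets of \cite{MaYong} after every step, an idea related to control with a guide \cite{KS}. The step is halved after each failure, so the total error has a small deterministic bound. In the last stage we move the error onto a small event. The $N$-dependent law in Theorem~\ref{thm:rate} is a backward--forward version of Lacker's independent projection \cite{LackerProj}.

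Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves the positive results, and Section~\ref{sec:app} contains the two examples.

\section{Preliminaries}\label{sec:prelim}
\subsection{Our setting}
Fix $T>0$ and a $d$-dimensional Brownian motion $B$. The filtration $(\F_t)$ is the usual augmentation of the one generated by $B$ and by an independent, possibly trivial, Polish-valued variable known at time zero. Every square-integrable martingale is then its initial value plus a stochastic integral against $B$, and so is continuous. We write
\[
\E_t=\E[\,\cdot\mid\F_t],\qquad \|\eta\|_t=(\E_t|\eta|^2)^{1/2},
\]
and denote by $H^2$ the space of square-integrable predictable processes.

Let $\mathfrak F(U)$ be the closed span of $\cP(U)$ for the bounded Lipschitz norm $\|\cdot\|_{\rm BL}$. It is a separable Banach space, and $\cP(U)$ is a compact convex subset. We give $\mathscr Y=\R^d\times\cP(U)$ the sum metric and write $\W_1$ for the Wasserstein distance on $\cP_1(\mathscr Y)$.

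\subsection{Assumptions}
The maps $H$ and $F$ are defined on $\R^{d\times d}\times\mathscr Y\times\cP_1(\mathscr Y)$ and take values in $\R^d$ and $\mathfrak F(U)$. We use the four hypotheses of \cite{MH}.
\begin{enumerate}
\item[(A1)] $H$ is globally Lipschitz.
\item[(A2)] $F$ is globally Lipschitz.
\item[(A3)] $\langle F,1\rangle=0$.
\item[(A4)] For some $\delta>0$, $F(z,(x,\lambda),\Psi)+\delta\lambda$ is always a nonnegative measure.
\end{enumerate}
Together, (A3) and (A4) say that $\lambda+F/\delta\in\cP(U)$.

\subsection{An abstract system}
Let $K$ be a compact convex subset of a separable Banach space $\mathfrak X$. Let $D$ be its diameter and fix $x_*\in K$. Consider progressively measurable coefficients $f(t,\omega,x,y,z)\in\mathfrak X$ and $h(t,\omega,x,y,z)\in\R^n$, and an $\F_T$-measurable $g(\omega,x)\in\R^n$, where $(x,y,z)\in K\times\R^n\times\R^{n\times d}$. We omit $(t,\omega)$ and assume:
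\begin{enumerate}
\item[(B1)] $f,h,g$ are $L$-Lipschitz in $(x,y,z)$, with $h(x_*,0,0)$ and $g(x_*)$ square-integrable;
\item[(B2)] for some $\delta>0$, the point $\kappa(x,y,z):=x+f(x,y,z)/\delta$ always lies in $K$.
\end{enumerate}
In particular $\|f\|\le\delta D$. When we work with this system, $C$ denotes constants that depend only on $L,\delta,D,T$.

Given $\F_t$-measurable $x\in K$ and $y\in L^2$, and $Z\in H^2$, consider
\begin{equation}\label{shoot}
X_s=x+\int_t^sf(X,Y,Z)\,\de r,\qquad
Y_s=y-\int_t^sh(X,Y,Z)\,\de r+\int_t^sZ\,\de B .
\end{equation}
For each $\omega$ this is a Lipschitz integral equation. Its first part can be written as $X_s=e^{-\delta(s-t)}x+\delta\int_t^se^{-\delta(s-r)}\kappa\,\de r$, so Picard iteration keeps $X$ in $K$, as in \cite{MH}. Hence \eqref{shoot} has a unique solution, which is adapted and square-integrable. We call it the \emph{trajectory} from $(t,x,y)$ with control $Z$. Its terminal error is
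\[
e(t,x,y,Z):=Y_T-g(X_T).
\]

\begin{lem}\label{lem:gronwall}
Let $(X,Y,Z)$ and $(X',Y',Z')$ be triples of paths on $[t,T]$, with $X,X'$ in $K$, $Y,Y'$ bounded and $Z,Z'$ integrable. Put $a_s=X_s-\int_t^sf(X,Y,Z)\,\de r$ and $b_s=Y_s+\int_t^sh(X,Y,Z)\,\de r$. Define $a',b'$ likewise, and let $\rho_s=\|a_s-a_s'\|+|b_s-b_s'|$. Then
\[
\|X_s-X'_s\|+|Y_s-Y'_s|\le\rho_s+C\int_t^s\bigl(\rho_r+|Z_r-Z_r'|\bigr)\,\de r .
\]
\end{lem}
\begin{proof}
Subtract the identities and apply (B1) and Gronwall's inequality.
\end{proof}

Let $X$ be a progressively measurable $K$-valued process on $[t,s]$. By the \emph{backward equation along $X$} we mean $\de Y=-h(X,Y,Z)\,\de r+Z\,\de B$. It has a unique square-integrable solution for each terminal value in $L^2(\F_s)$ \cite{PardouxPeng}.

\begin{lem}\label{lem:bsde}
Let $(Y,Z)$ and $(Y',Z')$ solve the backward equations along $X$ and $X'$. With $c=2L+3L^2$, for $r\in[t,s]$,
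\[
|Y_r-Y_r'|^2+\tfrac12\E_r\!\int_r^s|Z-Z'|^2\,\de u
\le e^{c(s-r)}\,\E_r\Bigl[|Y_s-Y'_s|^2+\int_r^s\|X-X'\|^2\,\de u\Bigr].
\]
\end{lem}
\begin{proof}
Apply It\^o's formula to $e^{cu}|Y_u-Y'_u|^2$. For nonnegative numbers $x,y,z$ one has $2Ly(x+y+z)\le x^2+cy^2+z^2/2$, which bounds the drift.
\end{proof}

Let $(Y^\circ,Z^\circ)$ solve the backward equation on $[0,T]$ along the constant $x_*$, with terminal value $g(x_*)$. By Lemma~\ref{lem:bsde}, every trajectory satisfies
\begin{equation}\label{apriori}
|y-Y_t^\circ|\le C\bigl(1+\|e(t,x,y,Z)\|_t\bigr).
\end{equation}

\subsection{Populations and marks}
A \emph{population} is a standard probability space $(I,\iota)$. A \emph{solution} on it is a jointly measurable family $S=(Y^a,Z^a,\mu^a)_{a\in I}$ of adapted processes, with $\mu^a$ in $\cP(U)$, such that
\begin{equation}\label{population}
\begin{gathered}
\de Y^a_t=-H\bigl(Z^a_t,(Y^a_t,\mu^a_t),\nu_t\bigr)\de t+Z^a_t\,\de B_t,\qquad
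\de\mu^a_t=F\bigl(Z^a_t,(Y^a_t,\mu^a_t),\nu_t\bigr)\de t,\\
\nu_t=\int_I\delta_{(Y^a_t,\mu^a_t)}\,\iota(\de a),
\end{gathered}
\end{equation}
and such that the following norm is finite:
\[
\D(S)^2:=\int_I\E\Bigl[\sup_t|Y^a_t|^2+\int_0^T|Z^a_t|^2\de t+\sup_t\|\mu^a_t\|^2_{\rm BL}\Bigr]\iota(\de a).
\]
Boundary values are always specified separately. The $N$-agent system is the case where $I=\{1,\dots,N\}$ carries the uniform measure.

\begin{lem}\label{lem:population}
Assume (A1)--(A4). Square-integrable data $(\mu_0,Y_0,Z)$ determine a unique solution $S$, and $\D(S)\le C(1+\|Y_T\|)$. If $S'$ satisfies \eqref{population} with an additional drift $\beta$ in the two equations, then
\begin{equation}\label{pop-lip}
\D(S-S')\le C\bigl(\|\mu_0-\mu_0'\|+\|Y_0-Y_0'\|+\|Z-Z'\|+\|\beta\|\bigr).
\end{equation}
All norms on the right are $L^2$ norms in all variables, and $C$ does not depend on the population.
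\end{lem}
\begin{proof}
For a given flow $\nu$, each agent solves an equation of the form \eqref{shoot}. Pairing agents with the same index gives
\[
\W_1(\nu_t,\nu_t')\le\int_I\bigl(|Y^a_t-Y'^a_t|+\|\mu^a_t-\mu'^a_t\|_{\rm BL}\bigr)\,\iota(\de a).
\]
Picard iteration in $\nu$ therefore converges, and the inequalities of Gronwall and Doob give \eqref{pop-lip}. Finally $|H|\le C(1+|Z^a|+|Y^a|+\int|Y|\,\de\iota)$. The usual It\^o estimate for $|Y^a|^2$, integrated over $I$, gives the bound on $\D(S)$.
\end{proof}

Let $(\Theta^i)_{i\ge1}$ be i.i.d.\ marks with law $\pi$ on a Polish space $E$, independent of $B$. The prescribed data of agent $i$ are $\xi^i=G(\Theta^i,B)\in L^2$ and $\overline\mu^i_0=J(\Theta^i)$, with $G$ and $J$ measurable. In the $N$-agent system the marks are $\F_0$-measurable.

A \emph{mean-field solution} is a solution $\overline S$ on the population $(E,\pi)$, in the Brownian filtration, with $\mu_0=J$. Its flow $m_t:=\nu_t$ is the conditional law used in \cite{MH}. Its \emph{copies} $\overline S^{\Theta^i}$ are i.i.d.\ given $B$. We write $\overline S^{[N]}$ for the first $N$ copies and $\overline\nu^N$ for their empirical flow. The conditional law of large numbers gives
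\begin{equation}\label{lln}
\E\sup_t\W_1(\overline\nu^N_t,m_t)^2\longrightarrow0 .
\end{equation}
This is Step 2 in the proof of \cite[Theorem 3.2]{MH}, which does not use the size of $T$.

\section{Our results}\label{sec:results}
\begin{thm}[Uniform approximation of terminal data]\label{thm:main}
Assume (A1)--(A4) and let $T>0$.
\begin{enumerate}
\item[(i)] Let $N\ge1$, let the $\overline\mu^i_0$ be $\F_0$-measurable, and let $\xi^i\in L^2(\F_T)$. For every $\eps\in(0,1)$ there are an event $A$ with $\P(A)=\eps$ and an $N$-agent solution with $\mu^i_0=\overline\mu^i_0$ such that
\[
\max_i|Y^i_T-\xi^i|\le\eps\one_A\qquad\text{almost surely}.
\]
The initial states $Y^i_0$ can be chosen independently of $\eps$.
\item[(ii)] If $\pi$ has finite support, the same holds for the mean-field system, uniformly over the types.
\item[(iii)] For any $\pi$ and $J$, the terminal values of mean-field solutions are dense in $L^2(\pi\otimes\P)$.
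\end{enumerate}
\end{thm}

We derive this from a statement about the abstract system.

\begin{thm}\label{thm:abstract}
Assume (B1)--(B2), and let $x_0\in K$ be $\F_0$-measurable. There is $y_0\in L^2(\F_0)$ such that, for every $\eps\in(0,1)$, some $Z\in H^2$ and some event $A$ of probability $\eps$ satisfy $|e(0,x_0,y_0,Z)|\le\eps\one_A$ almost surely.
\end{thm}

\begin{rem}
Theorem~\ref{thm:abstract} covers forward equations $\de X=b(X,Y,Z)\,\de t+\sigma\,\de B$ in a Euclidean space, where $b$ is bounded and Lipschitz and $\sigma$ is any constant matrix. Take $X-X_0-\sigma B$ as the forward variable and let $K$ be the ball of radius $R=T\|b\|_\infty+1$. Multiplying $b$ by $\min\{1,R-|x|\}$ gives (B2) and does not change trajectories that start from the centre.
\end{rem}

For the next definition and theorem, we append to each mark an independent uniform label in $[0,1]$, on which $G$ and $J$ do not depend. This lets agents with equal data behave differently in a mean-field solution, as they can in a finite population.

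\begin{defn}
The mean-field system is \emph{stable at $G$} if, for every $\eps>0$, there is $r>0$ such that any two mean-field solutions with $\|Y_T-G\|\le r$ and $\|Y'_T-G\|\le r$ satisfy $\D(S-S')\le\eps$. A sequence $(S^N)$ of $N$-agent solutions is \emph{admissible} if $\mu^{i,N}_0=J(\Theta^i)$ and
\[
\frac1N\sum_{i=1}^N\E|Y^{i,N}_T-G(\Theta^i,B)|^2\longrightarrow0 .
\]
\end{defn}

Stability does not presuppose that a solution with terminal value $G$ exists. Exact solutions of \eqref{intro-system}, when they exist, form an admissible sequence.

\begin{thm}[Criterion for conditional propagation of chaos]\label{thm:criterion}
Assume (A1)--(A4) and let $T>0$. Admissible sequences exist, and the following are equivalent.
\begin{enumerate}
\item[(a)] The mean-field system is stable at $G$.
\item[(b)] There is a mean-field solution $\overline S$ with terminal value $G$ such that $\D(S^N-\overline S^{[N]})\to0$ for every admissible sequence.
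\end{enumerate}
In this case $\overline S$ is unique, and $\E\sup_t\W_1(\nu^N_t,m_t)^2\to0$ for every admissible sequence.
\end{thm}

The quantity $\D(S^N-\overline S^{[N]})$ is the particle--copy error $\mathcal E_N$ of \cite{MH}.

\begin{thm}[Conditional independence at rate $N^{-1}$]\label{thm:rate}
Assume (A1)--(A4), and let $U$ be finite and $T>0$. For every $N$ there are an $N$-agent solution $S^N$ with $\mu_0^{i,N}=J(\Theta^i)$, and a family $\widetilde S^N$ of $N$ triples that are i.i.d.\ given $B$, such that
\[
\frac1N\sum_{i=1}^N\E|Y^{i,N}_T-G(\Theta^i,B)|^2+\D(S^N-\widetilde S^N)^2\le\frac{C(1+\|G\|^2)}N .
\]
The constant depends only on $H,F,U,T$. There is $T_0>0$, depending only on $H$ and $F$, such that for $T\le T_0$ one may take for $S^N$ the unique solution of \eqref{intro-system}.
\end{thm}

\begin{thm}[Unique solvability does not imply conditional chaos]\label{thm:failure}
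There are $H,F$ satisfying (A1)--(A4), with $d=1$ and $U=\{0,1,2\}$, that have the following properties when $T=3$ and all initial strategies are uniform.
\begin{enumerate}
\item[(i)] For every mark distribution and every $G\in L^2$, the mean-field system and each $N$-agent system have exactly one solution with the prescribed terminal data.
\item[(ii)] If the $\Theta^i$ are fair signs and $\xi^i=\Theta^iB_1$, then $\P(\W_1(\nu_1^N,m_1)>1)\to1$. For each fixed $j$,
\[
\bigl(B,Y^{1,N}_1,\dots,Y^{j,N}_1\bigr)\longrightarrow\bigl(B,\Theta^1B_1+\zeta,\dots,\Theta^jB_1+\zeta\bigr)
\]
in law, where $\zeta$ is a fair sign independent of $B$ and of the marks.
\end{enumerate}
\end{thm}

\section{Proofs}\label{sec:proofs}
We assume (B1)--(B2) until the end of the proof of Theorem~\ref{thm:abstract}.

\begin{prop}\label{prop:L2}
For every $t<T$ and every deterministic $x_0\in K$, the infimum of $\E|e(t,x_0,y,Z)|^2$ over $y\in L^2(\F_t)$ and $Z\in H^2$ is zero.
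\end{prop}

\begin{proof}
We use four small parameters $\alpha,\gamma,\Delta,\vartheta$, chosen in this order.

\smallskip\noindent\textit{Step 1: A backward recursion.}
Cover $K$ by open balls of radius $\alpha$ with centres $a_1=x_0,a_2,\dots,a_m\in K$. Let $(\varphi_j)$ be a Lipschitz partition of unity subordinate to this cover, so that
\begin{equation}\label{net}
\Bigl\|\sum_j\varphi_j(x)a_j-x\Bigr\|\le\alpha,\qquad x\in K .
\end{equation}
For $\gamma\in(0,1)$ and $x\in K$, put $x^0=x$ and $x^j=x+\gamma(a_j-x)\in K$. Let $t=t_0<\dots<t_{k_*}=T$ be a uniform grid with step $\Delta\le\gamma/\delta$.

We define $u_k(x)\in L^2(\F_{t_k})$ for $x\in K$, starting from $u_{k_*}=g$. Given $u_{k+1}$, we look for a solution $(Y^{k,x},Z^{k,x})$ of the backward equation on $[t_k,t_{k+1}]$ along the constant $x$ such that
\begin{equation}\label{step-fixed}
Y^{k,x}_{t_{k+1}}=\sum_{j=0}^mp^{k,x}_j\,u_{k+1}(x^j),
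\end{equation}
where
\[
p_0^{k,x}=1-\frac{\delta\Delta}\gamma,\qquad
p_j^{k,x}=\frac\delta\gamma\int_{t_k}^{t_{k+1}}\varphi_j\bigl(\kappa(x,Y^{k,x}_s,Z^{k,x}_s)\bigr)\,\de s\quad(j\ge1).
\]
We then set $u_k(x)=Y^{k,x}_{t_k}$. The weights $p_j^{k,x}$ are nonnegative and sum to one.

Define $R_{k_*}=LD$ and $R_k^2=e^{c\Delta}(R_{k+1}^2+\Delta D^2)$. Then $R_k\le R$, where $R^2:=e^{cT}(L^2+T)D^2$. We prove by backward induction that the construction is possible and that $|u_k(x)-Y^\circ_{t_k}|\le R_k$.

Suppose the bound holds at index $k+1$. View the right side of \eqref{step-fixed} as a function of the terminal value of the backward equation. Since the weights sum to one, we may subtract $Y^\circ_{t_{k+1}}$ from each $u_{k+1}(x^j)$ when estimating differences. Lemma~\ref{lem:bsde} and the Cauchy--Schwarz inequality show that this function is Lipschitz on $L^2(\F_{t_{k+1}})$ with constant $C_{\alpha,\gamma}R\sqrt\Delta$. For small $\Delta$, uniformly in $k$ and $x$, it therefore has a fixed point. The fixed point is a convex combination of the $u_{k+1}(x^j)$, so it lies within $R_{k+1}$ of $Y^\circ_{t_{k+1}}$. Lemma~\ref{lem:bsde} now gives the bound at index $k$.

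\smallskip\noindent\textit{Step 2: Drawing the transitions from $B$.}
Let $0<\vartheta<\Delta$ and $\sigma_k=t_{k+1}-\vartheta$. Starting from $x_0$, we define $\F_{t_k}$-measurable points $x_k$. Given $x_k$, put
\[
p_{k,j}=p_j^{k,x_k},\qquad q_{k,j}=\E_{\sigma_k}p_{k,j}.
\]
The increment $B_{t_{k+1}}-B_{\sigma_k}$ generates a uniform variable independent of $\F_{\sigma_k}$. Use it to choose an $\F_{t_{k+1}}$-measurable index $I_k$ with $\P(I_k=j\mid\F_{\sigma_k})=q_{k,j}$, and set $x_{k+1}=x_k^{I_k}$.

All the $x_k$ take values in one finite subset of ${\rm conv}\{a_j\}$, which does not depend on $\vartheta$. Put $v_{k,j}=u_{k+1}(x_k^j)-Y^\circ_{t_{k+1}}$, so that $|v_{k,j}|\le R$. Martingales are continuous. Applying this for each of the finitely many values of $x_k$ gives
\begin{equation}\label{window}
p_{k,j}-q_{k,j}\to0,\qquad v_{k,j}-\E_{\sigma_k}v_{k,j}\to0\qquad\text{in }L^2\text{ as }\vartheta\to0 .
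\end{equation}
Define $(\widehat X,\widehat Y,\widehat Z)=(x_k,Y^{k,x_k},Z^{k,x_k})$ on $[t_k,t_{k+1})$. At the final time put $\widehat X_T=x_{k_*}$ and $\widehat Y_T=g(x_{k_*})$.

\smallskip\noindent\textit{Step 3: The forward error.}
We have
\[
x_{k+1}-x_k=\gamma\sum_{j\ge1}\bigl[p_{k,j}+(q_{k,j}-p_{k,j})+(\one_{I_k=j}-q_{k,j})\bigr](a_j-x_k).
\]
By \eqref{net}, the first of the three contributions differs from $\int_{t_k}^{t_{k+1}}f(\widehat X,\widehat Y,\widehat Z)\,\de s$ by at most $\delta\alpha\Delta$. The second tends to zero by \eqref{window}. The third is a martingale difference in the finite-dimensional span of the $a_j$. In a fixed Euclidean norm on that span, its second moment is at most $C_\alpha\gamma^2\P(I_k\ne0)=C_\alpha\gamma\delta\Delta$. Hence, for each $s$,
\begin{equation}\label{forward-error}
\limsup_{\vartheta\to0}\Bigl\|\widehat X_s-x_0-\int_t^sf(\widehat X,\widehat Y,\widehat Z)\,\de r\Bigr\|_{L^2}
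\le C(\alpha+\Delta)+C_\alpha\sqrt\gamma .
\end{equation}

\smallskip\noindent\textit{Step 4: The backward error.}
By \eqref{step-fixed}, the jump of $\widehat Y$ at $t_{k+1}$ is
\[
\Gamma_k=\sum_{j\ge0}(\one_{I_k=j}-p_{k,j})\,v_{k,j},\qquad|\Gamma_k|\le2R .
\]
If $p_{k,j}$ and $v_{k,j}$ are replaced by their conditional expectations at $\sigma_k$, this sum has conditional mean zero. So \eqref{window} gives $\E_{\sigma_k}\Gamma_k\to0$ in $L^2$. Write
\[
\Gamma_k=\E_{\sigma_k}\Gamma_k+\int_{\sigma_k}^{t_{k+1}}\zeta\,\de B,
\]
and set $\zeta=0$ outside the windows $(\sigma_k,t_{k+1})$. On each window $\E\int|\zeta|^2\de s\le4R^2$, and therefore
\[
\Bigl\|\int_t^T|\zeta|\,\de s\Bigr\|_{L^2}\le2Rk_*\sqrt\vartheta\longrightarrow0 .
\]
A fixed time $s$ lies outside the open windows when $\vartheta$ is small. Thus $\int_t^s\zeta\,\de B-\sum_{t_{k+1}\le s}\Gamma_k$ tends to zero in $L^2$. This quantity, like the one in \eqref{forward-error}, is bounded uniformly in $s$ and $\vartheta$.

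Apply Lemma~\ref{lem:gronwall} to $(\widehat X,\widehat Y,\widehat Z)$ and to the trajectory from $(t,x_0,u_0(x_0))$ with control $\widehat Z+\zeta$. Since $\widehat Y_T=g(\widehat X_T)$, we obtain
\[
\limsup_{\vartheta\to0}\|e(t,x_0,u_0(x_0),\widehat Z+\zeta)\|_{L^2}\le C(\alpha+\Delta)+C_\alpha\sqrt\gamma .
\]
The right side can be made arbitrarily small.
\end{proof}

We now introduce conditional nodal sets. For $t\in[0,T]$ and $\F_t$-measurable $(x,y)$, let
\[
r_t(x,y)=\operatorname*{ess\,inf}_{Z\in H^2}\|e(t,x,y,Z)\|_t .
\]
Controls can be pasted along $\F_t$-measurable events, so
\begin{equation}\label{pasting}
\E\,r_t(x,y)^2=\inf_Z\E|e(t,x,y,Z)|^2 .
\end{equation}
By Lemma~\ref{lem:gronwall}, $|r_t(x,y)-r_t(x',y')|\le C(\|x-x'\|+|y-y'|)$ almost surely. Fix versions on a countable dense set of deterministic points and extend them by continuity. This gives an $\F_t$-measurable random Lipschitz function on $K\times\R^n$. Evaluating it at a random point returns $r_t(x,y)$: this is clear for simple random points, and follows in general from the Lipschitz bound. Set
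\[
V_t(\omega)=\{(x,y):r_t(\omega,x,y)=0\}.
\]
For each $t$, the following properties hold almost surely.
\begin{enumerate}
\item[(V1)] $|y-Y^\circ_t|\le C(1+r_t(x,y))$ for all $(x,y)$. In particular $V_t$ is compact.
\item[(V2)] For every $x\in K$ there is $y$ with $(x,y)\in V_t$. The set $V_T$ is the graph of $g$.
\item[(V3)] A trajectory that starts at or before $t$, with terminal error $e$, satisfies $r_t(X_t,Y_t)\le\|e\|_t$.
\end{enumerate}
Property (V1) follows from \eqref{apriori}, and (V3) from the definition. For $t<T$, Proposition~\ref{prop:L2} gives $\inf_yr_t(x,y)=0$ for all $x$ in a countable dense set. By (V1) the infimum is attained, and compactness of $V_t$ extends the conclusion to every $x$. This proves (V2).

We will use the measurable selection theorem: over a complete probability space, a correspondence with measurable graph and nonempty values in a Polish space has a measurable selection \cite[Theorem III.22]{CV}.

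\begin{lem}\label{lem:step}
Let $t<s\le T$ and $\beta\in(0,1]$, and let $(x,y)\in V_t$ be $\F_t$-measurable. There are a continuous adapted $K$-valued process $X$ on $[t,s]$ with $X_t=x$, a solution $(Y,Z)$ of the backward equation along $X$, and an $\F_s$-measurable $x'$, such that almost surely
\[
(x',Y_s)\in V_s,\qquad\|x'-X_s\|\le\beta,\qquad|Y_t-y|\le\beta .
\]
Moreover, the defect $\mathfrak d=\sup_{r\in[t,s]}\|X_r-x-\int_t^rf(X,Y,Z)\,\de u\|$ satisfies
\[
\mathfrak d\le2\delta D(s-t),\qquad\P(\mathfrak d>\beta\mid\F_t)\le\beta .
\]
\end{lem}

\begin{proof}
By \eqref{pasting} there are trajectories $(X^i,Y^i,Z^i)$ from $(t,x,y)$ whose errors $e_i$ tend to zero in $L^2$. After passing to a subsequence, $\|e_i\|_s\to0$ almost surely. By (V1) and (V3), the points $(X_s^i,Y_s^i)$ are almost surely bounded, and all their limit points lie in $V_s$. Their distance from $V_s$ therefore tends to zero.

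Choose measurably a minimizer $(x^i,y^i)$ of $|y'-Y^i_s|$ over
\[
\{(x',y')\in V_s:\|x'-X^i_s\|\le\beta\}.
\]
This set is compact, and by (V2) it is almost surely nonempty for every $i$. Then $y^i-Y^i_s\to0$ almost surely. Since $|y^i-Y^i_s|\le C(1+\|e_i\|_s)$, the convergence also holds in $L^2$. Along a further subsequence, $\|y^i-Y^i_s\|_t\to0$ almost surely.

Let $(\widetilde Y^i,\widetilde Z^i)$ solve the backward equation along $X^i$ with terminal value $y^i$. The defect $\mathfrak d_i$ of $(X^i,\widetilde Y^i,\widetilde Z^i)$ satisfies
\[
\mathfrak d_i\le\int_t^s\bigl\|f(X^i,Y^i,Z^i)-f(X^i,\widetilde Y^i,\widetilde Z^i)\bigr\|\,\de r\le2\delta D(s-t).
\]
The pair $(Y^i,Z^i)$ also solves the backward equation along $X^i$. Lemma~\ref{lem:bsde} thus gives
\[
|\widetilde Y^i_t-y|+\|\mathfrak d_i\|_t\le C\|y^i-Y^i_s\|_t .
\]
Take the first index $i$ for which the right side is at most $\beta^2$. This index is $\F_t$-measurable. Paste the processes $X^i$ and the points $(x^i,y^i)$ according to its value. The pasted terminal value is square-integrable by (V1), and the corresponding backward solution is the pasting of the $(\widetilde Y^i,\widetilde Z^i)$. The conditional Markov inequality gives the last assertion.
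\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
By (V2), choose an $\F_0$-measurable $y_0$ with $(x_0,y_0)\in V_0$. It is square-integrable by (V1).

\smallskip\noindent\textit{Step 1: A guide with adaptive steps.}
Fix an integer $\ell_0\ge1$ and put $\tau_0=0$. We construct stopping times $\tau_i$, together with $\F_{\tau_i}$-measurable levels $\ell_i$ and points $(x_i,y_i)\in V_{\tau_i}$. The time $\tau_i$ will be a multiple of $T2^{-\ell_i}$, and for each $i$ the pair $(\tau_i,\ell_i)$ will take finitely many values.

On the event $\{\tau_i=t,\ \ell_i=\ell\}$ with $t<T$, apply Lemma~\ref{lem:step} to $(x_i,y_i)$ with
\[
s=t+T2^{-\ell},\qquad\beta=4^{-\ell}.
\]
To do so, extend $(x_i,y_i)$ outside this event by any measurable selection of $V_t$. Put $\tau_{i+1}=s$ and $(x_{i+1},y_{i+1})=(x',Y_s)$. Call the step \emph{bad} if $\mathfrak d>\beta$. Set $\ell_{i+1}=\ell+1$ after a bad step, and $\ell_{i+1}=\ell$ otherwise. The construction stops when it reaches $T$.

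At most $2^\ell$ steps are taken at level $\ell$, and each is bad with conditional probability at most $4^{-\ell}$. The probability that level $\ell$ is ever left is thus at most $2^{-\ell}$. Consequently the levels are almost surely bounded, and $T$ is reached after finitely many steps.

Concatenating the steps gives a triple $(\widehat X,\widehat Y,Z)$ on $[0,T]$. At time $T$ we use the last point $(x_i,y_i)\in V_T$, so that $\widehat Y_T=g(\widehat X_T)$.

\smallskip\noindent\textit{Step 2: A deterministic bound on the total error.}
Each step produces three errors: a jump of $\widehat Y$ at its beginning, a jump of $\widehat X$ at its end, and the defect. At level $\ell$ each is at most $4^{-\ell}$, except for the defect of a bad step. There is at most one bad step per level. The sum of all errors is therefore at most
\begin{equation}\label{total}
\sum_{\ell\ge\ell_0}\bigl(3\cdot2^\ell4^{-\ell}+2\delta DT2^{-\ell}\bigr)\le C2^{-\ell_0}\qquad\text{almost surely}.
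\end{equation}

We check that $Z\in H^2$. Property (V1) at the end of each step, and Lemma~\ref{lem:bsde} within it, give $|\widehat Y-Y^\circ|\le C$. Let $Q$ be $\widehat Y-Y^\circ$ minus the accumulated jumps of $\widehat Y$. By \eqref{total}, $Q$ is bounded by a constant. It is a continuous semimartingale with martingale part $\int(Z-Z^\circ)\,\de B$, and its drift is bounded by $C(1+|Z-Z^\circ|)$. The process $Z$ is square-integrable up to each $\tau_i$. It\^o's formula for $|Q|^2$ yields
\[
\E\int_0^{\tau_i}|Z-Z^\circ|^2\de t\le C+C\,\E\int_0^{\tau_i}|Z-Z^\circ|\,\de t .
\]
The left side is therefore bounded uniformly in $i$, and $Z\in H^2$.

Now compare the guide with the trajectory from $(0,x_0,y_0)$ that uses the same control $Z$. In Lemma~\ref{lem:gronwall} we have $\rho_s\le C2^{-\ell_0}$ for all $s$, by \eqref{total}. Hence
\begin{equation}\label{uniform}
|e(0,x_0,y_0,Z)|\le\eps':=C2^{-\ell_0}\qquad\text{almost surely}.
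\end{equation}

\smallskip\noindent\textit{Step 3: Moving the error onto a small event.}
Let $(X,Y,Z)$ be the trajectory in \eqref{uniform}, and let $e_0$ be its error. We modify its control after a time $t=T-\vartheta$. Let $A\in\sigma(B_T-B_t)$ have probability $\eps$.

Each $\eta$ in the closed set $\mathcal H=\{\eta\in L^2(\F_T):\E_t\eta=Y_t\}$ has the form $Y_t+\int_t^TZ^\eta\,\de B$. Let $(X^\eta,Y^\eta)$ be the trajectory from $(t,X_t,Y_t)$ with control $Z^\eta$. Its terminal error is $\eta-\K(\eta)$, where
\[
\K(\eta)=g\Bigl(X_t+\int_t^Tf(X^\eta,Y^\eta,Z^\eta)\,\de s\Bigr)+\int_t^Th(X^\eta,Y^\eta,Z^\eta)\,\de s .
\]
Lemma~\ref{lem:gronwall} gives
\[
|\K(\eta)-\K(\eta')|\le C\int_t^T\bigl(|\E_s(\eta-\eta')|+|Z^\eta_s-Z^{\eta'}_s|\bigr)\de s,
\]
and so $\|\K(\eta)-\K(\eta')\|_t\le C_1\sqrt\vartheta\,\|\eta-\eta'\|_t$ for a constant $C_1$. Choose $\vartheta$ so that $C_1\sqrt\vartheta\,(1+\eps^{-1/2})\le1/2$, and define
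\[
\Phi(\eta)=\K(\eta)+\eps^{-1}\one_A\bigl(Y_t-\E_t\K(\eta)\bigr).
\]
Then $\Phi$ maps $\mathcal H$ into itself, and $\|\Phi(\eta)-\Phi(\eta')\|_t\le\frac12\|\eta-\eta'\|_t$. Let $\eta_*$ be its fixed point, and let $\eta_0\in\mathcal H$ correspond to the original control. Since $\Phi(\eta_0)-\eta_0=-e_0+\eps^{-1}\one_A\E_te_0$, we have
\[
\|\eta_*-\eta_0\|_t\le2(1+\eps^{-1/2})\eps' .
\]
The error of the modified trajectory is
\[
\eta_*-\K(\eta_*)=\eps^{-1}\one_A\,\E_t\bigl[e_0+\K(\eta_0)-\K(\eta_*)\bigr],
\]
whose modulus is at most $2\eps^{-1}\eps'\one_A$. It remains to choose $\ell_0$ so that $2\eps'\le\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A population of $M$ agents with arbitrary positive weights is an abstract system with $K=\cP(U)^M$, $n=dM$ and $g$ independent of $x$. Assumptions (A1)--(A2) give (B1), and (A3)--(A4) give (B2). Parts (i) and (ii) thus follow from Theorem~\ref{thm:abstract}.

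For (iii), let $G\in L^2(\pi\otimes\P)$ and $\eps>0$. The map $\theta\mapsto(J(\theta),G(\theta,\cdot))$ is square-integrable with values in a separable Banach space. Approximate it within $\eps$ in $L^2(\pi)$ by a map $(J',G')$ with finitely many values, where $J'$ takes values in $\cP(U)$. Apply (ii) to the resulting types. This gives a solution on $(E,\pi)$ that starts from $J'$ and ends within $\eps$ of $G'$. Keep its $(Y_0,Z)$ and replace $J'$ by $J$. By \eqref{pop-lip}, the new solution ends within $C\eps$ of $G$, and $C$ does not depend on the number of types.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We pass between the two kinds of solutions in both directions.

\smallskip\noindent\textit{Step 1: From the mean-field system to $N$ agents.}
Let $S$ be a mean-field solution. Its copies $S^{[N]}$ satisfy the $N$-agent equations with an additional drift bounded by $C\W_1(\overline\nu^N_t,m_t)$. Let $S^N$ be the $N$-agent solution with the same $(\mu_0,Y_0,Z)$ as these copies. By \eqref{pop-lip} and \eqref{lln}, $\D(S^N-S^{[N]})\to0$.

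Now let $S_n$ be mean-field solutions whose terminal values tend to $G$. If $n(N)\to\infty$ slowly enough, this construction gives an admissible sequence with
\begin{equation}\label{diagonal}
\D\bigl(S^N-S_{n(N)}^{[N]}\bigr)\to0 .
\end{equation}
Such $S_n$ exist by Theorem~\ref{thm:main}(iii). Hence admissible sequences exist.

\smallskip\noindent\textit{Step 2: (b) implies (a).}
If (a) fails, the $S_n$ can be chosen with $\inf_n\D(S_n-\overline S)>0$. We have $\D(S_n^{[N]}-\overline S^{[N]})=\D(S_n-\overline S)$, so \eqref{diagonal} contradicts (b).

\smallskip\noindent\textit{Step 3: Existence under (a).}
Choose the $S_n$ independent of the label. By stability they form a Cauchy sequence. By Lemma~\ref{lem:population}, their limit $\overline S$ is a mean-field solution with terminal value $G$. Stability also shows that it is unique. Let $\varpi(r)$ be the supremum of $\D(S-\overline S)$ over the mean-field solutions with $\|Y_T-G\|\le r$. Then $\varpi(r)\to0$ as $r\to0$.

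\smallskip\noindent\textit{Step 4: From $N$ agents to the mean-field system.}
Let $(S^N)$ be admissible. The map $\Lambda(\theta)=\overline S^\theta$ is square-integrable with values in a separable Banach space of triples, normed by the one-agent version of $\D$. It records $J(\theta)$ and $G(\theta,\cdot)$ as boundary values. Let $w_N$ be the quadratic Wasserstein distance between $N^{-1}\sum_i\delta_{\Lambda(\Theta^i)}$ and the law of $\Lambda$. By the law of large numbers, $w_N\to0$ almost surely.

Let $\epsilon_N^2$ and $d_N^2$ denote the averaged squared terminal error and the squared particle--copy error of $S^N$, computed conditionally on the marks. Thus $\E\epsilon_N^2\to0$ and $\E d_N^2=\D(S^N-\overline S^{[N]})^2$.

Fix a realization of the marks. For almost every realization, $S^N$ is then an $N$-agent solution in the Brownian filtration. Using the label, realize an optimal coupling for $w_N$ by a measurable map
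\[
\mathfrak i:E\times[0,1]\to\{1,\dots,N\}
\]
whose law is uniform. Give the agent $(\theta,v)$ the triple of agent $\mathfrak i(\theta,v)$ in $S^N$. This defines a solution on the labelled population, with flow $\nu^N$. Its initial strategies are within $w_N$ of $J$, and its terminal value is within $\epsilon_N+w_N$ of $G$. Restarting it from $J$ changes it by at most $Cw_N$, by \eqref{pop-lip}. Therefore
\[
d_N\le\varpi(\epsilon_N+Cw_N)+Cw_N,
\]
and $d_N\to0$ in probability. Lemma~\ref{lem:population} also gives
\[
d_N^2\le C\Bigl(1+\epsilon_N^2+\frac1N\sum_i\|\Lambda(\Theta^i)\|^2\Bigr).
\]
The right side is uniformly integrable, so $\E d_N^2\to0$. This proves (b). The convergence of $\nu^N$ follows from \eqref{lln} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Define
\[
H_N(z,y,\Psi)=\int H\Bigl(z,y,\frac1N\delta_y+\frac1N\sum_{j=2}^N\delta_{y_j}\Bigr)\Psi(\de y_2)\cdots\Psi(\de y_N),
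\]
and define $F_N$ in the same way. Coupling the $y_j$ one at a time shows that these maps are Lipschitz, with at most twice the original constants. Averaging preserves (A3) and (A4). By Theorem~\ref{thm:main}(iii), the coefficients $(H_N,F_N)$ have a mean-field solution whose terminal value is within $N^{-1/2}$ of $G$. Its $\D$-norm is at most $C(1+\|G\|)$. Let $\widetilde m$ be its flow, $\widetilde S^N$ its first $N$ copies, and $\widetilde\nu^N$ their empirical flow. Write $\widetilde X^i=(\widetilde Y^i,\widetilde\mu^i)$.

Given $(B,\Theta^i)$, the variables $\widetilde X^j_t$ with $j\ne i$ are independent with law $\widetilde m_t$. Hence $H(\widetilde Z^i_t,\widetilde X^i_t,\widetilde\nu^N_t)$ has conditional mean $H_N(\widetilde Z^i_t,\widetilde X^i_t,\widetilde m_t)$. It is $C/N$-Lipschitz in each $\widetilde X^j_t$ with $j\neq i$. The Efron--Stein inequality bounds a variance by half the sum of the mean squared changes caused by resampling one variable. It gives
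\[
\E\bigl|H(\widetilde Z^i_t,\widetilde X^i_t,\widetilde\nu^N_t)-H_N(\widetilde Z^i_t,\widetilde X^i_t,\widetilde m_t)\bigr|^2\le\frac{C(1+\|G\|^2)}N .
\]
The same bound holds for $F$, because the norm of $\mathfrak F(U)$ is equivalent to a Euclidean norm when $U$ is finite. Thus $\widetilde S^N$ satisfies the $N$-agent equations with an additional drift of this size. By \eqref{pop-lip}, the $N$-agent solution with the same $(\mu_0,Y_0,Z)$ has the stated properties.

For the last assertion, fix $\mu_0$ and parametrize $N$-agent solutions by $\eta=Y_0+\int_0^TZ\,\de B$. Then $Y_T=\eta-\int_0^TH\,\de t$. For $T\le1$, estimate \eqref{pop-lip} shows that the integral is $C\sqrt T$-Lipschitz in $\eta$, uniformly in $N$. If $C\sqrt T\le1/2$, the map $\eta\mapsto Y_T$ is a bijection of $L^2$ with a $2$-Lipschitz inverse. The $\D$-distance between the exact solution and the one just constructed is then at most $C$ times the terminal error.
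\end{proof}

\section{Application: a population that creates a common coin}\label{sec:app}
The adaptive-strategy model of \cite[Section 5]{MH} satisfies (A1)--(A4) and has finitely many strategies. Theorems~\ref{thm:main}, \ref{thm:criterion} and \ref{thm:rate} therefore apply to it for all parameters and horizons. We now turn to two examples that show the limits of such results.

We first explain how to store real variables in a strategy distribution. Let $U=\{0,\dots,n\}$, and let $v_1,\dots,v_n$ be Lipschitz functions of $(z,y,\Psi)$, bounded by $V$. For $c>0$ define
\[
F=c\,\chi(\lambda)\sum_{j=1}^nv_j\,(\delta_j-\delta_0),\qquad
\chi(\lambda)=\min\bigl\{1,\,2(n+1)\min_u\lambda(u)\bigr\}.
\]
Then (A2)--(A4) hold. Choose $c$ so that $cnVT\le1/(2n+2)$, and start from the uniform distribution. Every weight then stays at or above $1/(2n+2)$, so $\chi=1$ on $[0,T]$. The bounded Lipschitz coordinates $c^{-1}(\lambda(j)-1/(n+1))$ start at zero and have derivatives $v_j$. We take $v_1=1$, so that the first coordinate is a clock. In this way the coefficients may depend on time.

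Let $T=3$ and $\phi(y)=\max\{-1,\min\{y,1\}\}$. Let $k$ be a Lipschitz probability density that is positive on $(0,1)$ and zero elsewhere. For $\eta\in L^2(\F_2)$ put
\[
\A\eta=\eta-\int_0^2\bigl[k(t-1)-k(t)\bigr]\phi(\E_t\eta)\,\de t .
\]

\begin{lem}\label{lem:operator}
The map $\A$ is a bijection of $L^2(\F_2)$, and $\A0=0$. Suppose that $\A\eta=\epsilon\,\psi(B^1_1)$, where $B^1$ is the first coordinate of $B$, $\epsilon$ is bounded and $\F_{1/2}$-measurable, and $\psi$ is either the identity or $\tanh$. Then $\eta$ is $\F_1$-measurable, and $|\eta|>1$ almost surely on $\{\epsilon\ne0\}$.
\end{lem}

\begin{proof}
Put $p_t=\E_t(\eta-\eta')$ and $q_t=\phi(\E_t\eta)-\phi(\E_t\eta')$, so that $0\le p_tq_t\le p_t^2$. Then
\[
\E[(\A\eta-\A\eta')(\eta-\eta')]
=\int_0^1k(t)\,\E[p_tq_t]\,\de t+\int_1^2k(t-1)\,\E[p_2^2-p_tq_t]\,\de t .
\]
Both integrands are nonnegative. If the sum vanishes, the continuous function $t\mapsto\E[p_tq_t]$ equals $0$ on $(0,1)$ and $\E p_2^2$ on $(1,2)$. This forces $\eta=\eta'$. So $\A$ is strictly monotone. It is Lipschitz, and it is coercive because $|\A\eta-\eta|\le2$. By the Minty--Browder theorem, a continuous, strictly monotone and coercive map of a Hilbert space is a bijection \cite[Theorem 5.16]{Brezis}.

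The same argument applies on the invariant subspace $L^2(\F_1)$. Hence the solution of $\A\eta=\epsilon\psi(B^1_1)$ is $\F_1$-measurable, and its equation becomes
\begin{equation}\label{reduced}
\eta-\phi(\eta)+\int_0^1k(t)\phi(\E_t\eta)\,\de t=\epsilon\,\psi(B^1_1).
\end{equation}
On $\{|\eta|\le1\}$ the first two terms cancel. For $\vartheta<1/2$, the integral is within $\|k\|_\infty\vartheta$ of an $\F_{1-\vartheta}$-measurable variable. Fix $r>0$. On the event
\[
\{|\eta|\le1,\ |\epsilon|\ge1/r,\ |B_1^1|\le r\},
\]
the variable $B^1_1$ therefore lies in an $\F_{1-\vartheta}$-measurable interval of length at most $C_r\vartheta$. This has probability at most $C_r\sqrt\vartheta$. Let $\vartheta\to0$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Take $n=2$, with a clock and a second coordinate $x$. Let $M_t$ be the mean state under $\nu_t$, and choose
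\[
\dot x_t=\bigl[k(t-1)-k(t)\bigr]\phi(M_t),\qquad H=k(t-2)\,x .
\]
Assumptions (A1)--(A4) hold. All agents have the same coordinate $x$, which is constant on $[2,3]$. For $t\le2$ we thus have $Y^a_t=\E_t[\xi^a+x_2]$. Writing $\overline\xi$ for the population mean of the terminal data, we obtain
\[
M_t=\E_tM_2\quad(t\le2),\qquad\A M_2=\E_2\overline\xi .
\]
Conversely, a solution of the last equation determines $x$, and then each $(Y^a,Z^a)$. Lemma~\ref{lem:operator} now gives (i).

Let $\xi^i=\Theta^iB_1$ with fair signs. In the mean-field system $\overline\xi=0$, so $m_1$ has mean state zero. With $N$ agents, $\overline\xi=\epsilon_NB_1$, where $\epsilon_N=N^{-1}\sum_i\Theta^i$. Put $\eta_N=M_2$. By Lemma~\ref{lem:operator}, $M_1=\eta_N$, and $|\eta_N|>1$ on $\{\epsilon_N\ne0\}$. This event has probability tending to one, and $\W_1(\nu_1^N,m_1)\ge|\eta_N|$. This proves the first part of (ii).

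Next, $|\eta_N|\le|B_1|+2$. Multiplying \eqref{reduced} by $\eta_N$ and taking expectations gives
\[
\E\bigl[|\eta_N|(|\eta_N|-1)_+\bigr]+\int_0^1k(t)\,\E\min\{M_t^2,|M_t|\}\,\de t=\E[\epsilon_NB_1\eta_N]\longrightarrow0 .
\]
The first term, together with the lower bound on $|\eta_N|$, shows that $|\eta_N|\to1$ in $L^2$. Since $\E|M_t|$ is nondecreasing in $t$, the second term shows that $\E|M_t|\to0$ for every $t<1$.

Let $\Xi$ be a bounded function of $B$ and the marks. For $t<1$,
\[
\E[\eta_N\Xi]=\E[M_t\,\E_t\Xi]+\E\bigl[\eta_N(\E_1\Xi-\E_t\Xi)\bigr].
\]
Letting $N\to\infty$ and then $t\uparrow1$ gives $\E[\eta_N\Xi]\to0$. Hence $\eta_N$ converges in law, jointly with $B$ and the marks, to an independent fair sign. The identity $Y^{i,N}_1=\Theta^iB_1+\eta_N-\epsilon_NB_1$ completes the proof.
\end{proof}

The same operator shows that an error is unavoidable in Theorem~\ref{thm:main}.

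\begin{prop}\label{prop:none}
There are $H,F$ satisfying (A1)--(A4), with $d=3$ and $U$ finite, such that \eqref{intro-system} has no solution in the Brownian filtration for $N=1$, $T=3$, the uniform initial strategy and $\xi=(0,0,B^1_1)$.
\end{prop}

\begin{proof}
Write $Y=(M,P,Q)$. Besides the clock, use three coordinates $x,\epsilon,w$ with
\[
\dot x=[k(t-1)-k(t)]\phi(M),\qquad\dot\epsilon=2k(2t)\phi(P),\qquad\dot w=k(t-1)(1-|M|)_+ .
\]
Let $H=k(t-2)\,(x+\epsilon\tanh Q,\ w,\ 0)$. A solution would have $Q_t=B^1_{t\wedge1}$ and, for $t\le2$,
\[
P_t=\E_tw_2\in[0,1],\qquad M_t=\E_tM_2,\qquad\A M_2=\epsilon_{1/2}\tanh B^1_1 .
\]
Suppose $P_0=0$. Then $P$ vanishes on $[0,2]$, so $\epsilon_{1/2}=0$ and $M_2=0$. This gives $w_2=1$ and $P_0=1$, a contradiction.

Suppose $P_0>0$. By continuity of $P$, we have $\epsilon_{1/2}>0$ almost surely. Lemma~\ref{lem:operator} gives $|M|>1$ on $[1,2]$. Hence $w_2=0$ and $P_0=0$, again a contradiction.
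\end{proof}

\section{Conclusion}
Under the hypotheses of \cite{MH}, a finite population can meet any square-integrable terminal condition on any horizon, up to a uniformly small error on an event of small probability. For general marks, conditional propagation of chaos along all admissible sequences holds exactly when the mean-field system is stable. Unique solvability does not imply this stability.

Some questions remain open here. For infinitely many types we approximate the terminal data only in mean square. The rate in Theorem~\ref{thm:rate} needs a finite strategy set, and it measures conditional independence rather than the distance from the mean-field solution. We also do not know whether, for fixed coefficients, the dense set of solvable terminal data must be residual.

\end{document}
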